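# Nearly Parametric Estimation of the Average Treatment Effect on the Treated with a Shadow Variable and No Assignment Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shadow variable identifies the average treatment effect on the treated (ATT) through an ill-posed integral equation for the assignment mechanism. We determine how accurately the ATT can be estimated when assignment depends arbitrarily on the untreated outcome, and the control outcomes follow an exponential family with unknown base density and unknown natural parameter. The mechanism cannot be estimated at any polynomial rate. The ATT nevertheless has a closed form and can be estimated at rate $n^{-1/2+o(1)}$, with uniformly valid Wald intervals. The rate is exactly $n^{-1/2}$ if and only if the distribution of the natural parameter has finite Fisher information. When that distribution is uniform, the minimax rate is $\log n/(\sqrt n\log\log n)$. We also show that only these outcome laws allow root-$n$ estimation for every shadow variable with finite Fisher information. If the sufficient statistic is a transformation of the outcome, the minimax exponent is $1/\{2\max(1,\kappa)\}$, where $\kappa$ is the order of the inverse transformation as an entire function.

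***Keywords:*** Causal inference, endogeneity, Fisher information, ill-posed inverse problem, minimax rate

## 1 Introduction

The ATT measures what an intervention did for those who received it. It is hard to learn from observational data when the decision to treat depends on how a subject would fare untreated. Ghosh, Shan, Yu and Zhao (2023) address this with a shadow variable (SV). An SV is a covariate that predicts the untreated outcome but is independent of treatment given that outcome and the other covariates. The device comes from work on nonignorable nonresponse (D'Haultfœuille, 2010; Wang et al., 2014; Miao et al., 2024). Ghosh et al. identify the ATT under a completeness condition and estimate it efficiently under a parametric assignment model.

That model specifies how treatment depends on an outcome never seen among the treated, so one would like to avoid it. Ghosh et al. propose a sieve estimator for this purpose. They leave its analysis open, because the mechanism solves an ill-posed integral equation. The difficulty is severe in their own example of completeness, the exponential family (their Example 1), where the equation requires inverting a Laplace transform.

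Existing theory offers three ways forward.

- One can specify the population law of the outcome parametrically (Zhao and Shao, 2015; Zhao and Ma, 2022).
- One can assume a *representer*: a square-integrable function of the covariates whose regression on the outcome and the non-shadow covariates equals the outcome. This is necessary for regular estimation (Severini and Tripathi, 2012). With further conditions it yields root-$n$ inference (Li et al., 2023; Bennett et al., 2022). Related developments include Shan et al. (2026) and Shen et al. (2026).
- One can treat the ATT as a possibly irregular functional, assuming smoothness of the unknown function and conditions on the ill-posedness of the operator (Chen and Pouzo, 2015; Breunig and Johannes, 2016).

To our knowledge, this work does not determine when the exponential family has a representer, or what rate is attainable when it has none. We show that it has none even when the natural parameter is linear in a single uniformly distributed SV. This obstacle occurs at fixed relevance, unlike the weak-SV problem of Bücker (2026).

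This paper makes three contributions. First, we give a closed form for the ATT that bypasses the integral equation (Theorem 1). Second, we find its minimax rate, prove a necessary and sufficient condition for root-$n$ estimation, and construct rate-optimal Wald intervals (Theorems 2–4). The intervals need no representer, no continuity of the mechanism in the outcome, and no consistent estimate of the mechanism. Third, we determine how far these conclusions extend. We characterize the outcome laws for which finite Fisher information suffices (Theorem 5), and we find the minimax exponent for every transformation of the outcome (Theorem 6).

Several ingredients are borrowed. Theorem 1 uses the calculation behind Tweedie's formula (Robbins, 1956; Efron, 2011). It turns the ATT into an average derivative, for which the role of the density score is classical (Newey and Stoker, 1993). Fisher information restricted to polynomials is due to Kagan (1976). Our estimating function has the doubly robust form of Li et al. (2023) and Bennett et al. (2022), and our lower bounds use two-point comparisons as in Donoho and Liu (1991). Logarithmic losses of a similar kind occur in estimating analytic functions (Ibragimov, 2001) and in empirical Bayes (Polyanskiy and Wu, 2021).

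Section 2 gives the model and the closed form. Section 3 derives the minimax rate, and Section 4 attains it with unknown nuisance functions. Section 5 examines the outcome model. All proofs are in the Appendix.

## 2 Preliminaries

Let $T\in\{0,1\}$ be the treatment, $Y_0,Y_1\in[-1,1]$ the potential outcomes, and $X=(U,Z)$ the covariates, where $Z$ is the SV. We observe $n$ independent copies of $(T,Y,X)$ with $Y=Y_T$. The target is
$$\Delta=E(Y_1-Y_0\mid T=1).$$
Write $p=\mathrm{pr}(T=1)$ and $w(x)=\mathrm{pr}(T=1\mid x)$. Let $E_0$ denote expectation given $T=0$, and let $\|\cdot\|$ be the corresponding $L^2$ norm. We fix $c\in(0,1/4)$. The letter $C$ denotes constants that may change between occurrences and depend only on $c$ and other quantities declared fixed.

**Assumption 1.** We have $\mathrm{pr}(T=1\mid Y_0,X)=\pi(Y_0,U)$ for a measurable $\pi$ with $c\le\pi\le1-c$. Also $E\{\mathrm{var}(Y\mid X,T)\mid T=1\}\ge c$.

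**Assumption 2.** The density of $Y$ given $X=x$ and $T=0$ is
$$f_0(y\mid x)=s(y,u)\,b(x)\,e^{\mu(x)y},\qquad -1\le y\le 1,\tag{2.1}$$
where $c\le s\le1/c$, $|\mu|\le1/c$, and $b$ is the normalizing factor.

**Assumption 3.** Let $F_u$ be the law of $\mu(X)$ given $U=u$ and $T=0$. For every $u$, we have $F_u(B)\le1-c$ whenever $B$ has Lebesgue measure at most $c$.

Let $\mathcal P$ be the set of laws satisfying Assumptions 1–3. The functions $\pi$, $s$ and $\mu$ are unknown. Assumption 3 is a uniform version of the requirement that $F_u$ have an absolutely continuous component.

We normalize $s$ by $\int\log s\,dy=\int y\log s\,dy=0$, which can always be arranged after changing $c$. Then
$$\mu(x)=\tfrac32\int y\log f_0(y\mid x)\,dy,\qquad \log b(x)=\tfrac12\int\log f_0(y\mid x)\,dy.\tag{2.2}$$
Write $\rho=\pi/(1-\pi)$ for the assignment odds. By Assumption 1, for integrable $\xi$,
$$E\{T\xi(Y_0,X)\}=(1-p)E_0\{\rho(Y,U)\xi(Y,X)\}.\tag{2.3}$$

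**Remark 1.** Model (2.1) is Example 1 of Ghosh et al. with the outcome as sufficient statistic. It restricts only the observed data. The population density of $Y_0$ given $X$ is proportional to $(1+\rho)f_0$, so the form (2.1) holds among controls exactly when it holds in the population. It includes the proportional likelihood ratio model of Luo and Tsai (2012), whose coefficients can be estimated under nonignorable missingness (Chan, 2013).

### 2.1 Identification

By (2.3),
$$\frac{w(x)}{1-w(x)}=b(x)\int\rho(y,u)s(y,u)e^{\mu(x)y}\,dy.$$
Recovering $\rho$ from this equation is Laplace inversion. The ATT requires only one derivative of the transform.

**Theorem 1.** *For $P\in\mathcal P$ and almost every $u$, there is a unique real-analytic function $\Lambda(\cdot,u)$ with $\mathrm{logit}\,w(X)=\Lambda\{\mu(X),u\}$ almost surely given $U=u$. Moreover,*
$$\Delta=E\big[\,Y-E_0(Y\mid X)-\partial_m\Lambda\{\mu(X),U\}\,\big|\,T=1\big],$$
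*where $m$ is the first argument of $\Lambda$. Wherever $\mu$ has a nonzero derivative in a coordinate $z$ of the SV,*
$$E(Y_0\mid x,T=1)-E_0(Y\mid x)=\mathrm{var}(Y\mid x,T=0)\,\frac{\partial_z\,\mathrm{logit}\,w(x)}{\partial_zE_0(Y\mid x)}.\tag{2.4}$$

Thus three ordinary regression functions determine the bias of the analysis that assumes ignorability, whatever the mechanism $\pi$.

## 3 Estimation

### 3.1 The Information in a Shadow Variable

Let $\nu_u$ be the probability measure defined by
$$\int\xi\,d\nu_u=\frac{E_0[b(X)\xi\{\mu(X)\}\mid U=u]}{E_0\{b(X)\mid U=u\}}.$$
Its density with respect to $F_u$ is proportional to $1/\int s(y,u)e^{my}dy$. This density lies between $1/C$ and $C$, and its logarithmic derivative is at most one in absolute value. Bayes' rule gives
$$E_0[\xi\{\mu(X)\}\mid Y=y,U=u]=\frac{\int\xi(m)e^{my}\,d\nu_u(m)}{\int e^{my}\,d\nu_u(m)}.\tag{3.1}$$

A representer is a square-integrable $\delta$ with $E_0\{\delta(X)\mid Y,U\}=Y$. If $\nu_u$ had a sufficiently smooth density $g$ on the whole line, integration by parts in (3.1) would show that $-g'/g$ is one. We use instead the polynomial that satisfies the integration by parts identity up to degree $k\ge1$.

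Put $M_j(u)=\int m^j\,d\nu_u$. For $0\le i,j\le k$, define
$$\mathbf v(m)=(1,m,\dots,m^k)^{\rm T},\qquad \mathbf G_{ij}(u)=M_{i+j}(u),\qquad \mathbf d_i(u)=iM_{i-1}(u),$$
with $\mathbf d_0=0$. Let $\delta_k(m,u)=\mathbf v(m)^{\rm T}\mathbf G(u)^{-1}\mathbf d(u)$, and abbreviate $\delta_k\{\mu(X),U\}$ to $\delta_k(X)$. Then $\int\delta_k\xi\,d\nu_u=\int\xi'\,d\nu_u$ for every polynomial $\xi$ of degree at most $k$. The *Fisher information of degree $k$* is
$$I_k(u)=\sup_{\deg\xi\le k}\frac{(\int\xi'\,d\nu_u)^2}{\int\xi^2\,d\nu_u}=\int\delta_k^2\,d\nu_u=\int\partial_m\delta_k\,d\nu_u,\qquad I_k=E_0\{I_k(U)\}.\tag{3.2}$$

**Lemma 1.** *For $P\in\mathcal P$, the matrix $\mathbf G(u)$ is invertible, $c^2\le I_k(u)\le C^k$, and*
$$|E_0\{\delta_k(X)\mid Y,U\}-Y|\le C^k/k!.$$

The approximation error falls factorially in $k$, while the variance grows at most exponentially. This gap produces nearly parametric rates. For fixed $\gamma>0$, put
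$$k(\gamma)=\lceil\gamma\log n/\log\log n\rceil.$$
With $k=k(\gamma)$ we have $k!=n^{\gamma+o(1)}$ and $C^k=n^{o(1)}$.

### 3.2 The Minimax Rate

For a set of laws $\mathcal Q$, let $R_n(\mathcal Q)$ be the infimum of all $r$ such that some estimator lies within $r$ of $\Delta$ with probability at least $3/4$ under every law in $\mathcal Q$.

Let $\mathcal N(P)$ consist of the laws satisfying Assumption 1 whose distribution of $(Y,X)$ given $T=0$ is that of $P$. Then $R_n\{\mathcal N(P)\}$ is the error of a statistician who knows the control population exactly but does not know $\pi$.

For a law $F$ on $\mathbb R$, let $\mathcal I(F)=\int(g')^2/g$ if $F$ has a density $g$ that is absolutely continuous on all of $\mathbb R$. Otherwise let $\mathcal I(F)=\infty$.

**Theorem 2.** *Let $P$ satisfy Assumptions 1–3 with $2c$ in place of $c$, and fix $0<\gamma_-<1/2<\gamma_+$. For all large $n$,*
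$$C^{-1}\sqrt{I_{k(\gamma_-)}/n}\ \le\ R_n\{\mathcal N(P)\}\ \le\ C\sqrt{I_{k(\gamma_+)}/n}.$$
*In particular, $R_n\{\mathcal N(P)\}=n^{-1/2+o(1)}$. It is $O(n^{-1/2})$ if and only if $E_0\{\mathcal I(F_U)\}<\infty$.*

If a representer $\delta$ exists, (2.3) shows that $\sum T_i\{Y_i-\delta(X_i)\}/\sum T_i$ is root-$n$ consistent over $\mathcal N(P)$. Hence no representer exists when the Fisher information is infinite.

The two bounds match under a simple condition at the ends of the support. Fix $a\ge0$. We say that $P$ has *edge exponent $a$* if every $F_u$ has a density of the form
$$\{(m-m_-)(m_+-m)\}^ae^{\omega(m)},\qquad m_-\le m\le m_+.$$
Here $m_+-m_-\ge c$, and both $|\omega|$ and the Lipschitz constant of $\omega$ are at most $1/c$. The quantities $m_\pm$ and $\omega$ may depend on $u$.

**Proposition 1.** *If $P\in\mathcal P$ has edge exponent $a$, then $I_k\asymp\sum_{j=1}^kj^{1-2a}$, uniformly in $P$. The bounds in Theorem 2 are then both of order*
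$$r_n(a)=\frac1{\sqrt n}\times\begin{cases}(\log n/\log\log n)^{1-a},&0\le a<1,\\ (\log\log n)^{1/2},&a=1,\\ 1,&a>1.\end{cases}$$

**Example 1.** Let $X$ be uniform on a unit cube among controls, and let $\mu(x)=z_1+\dots+z_J$. The edge exponent is $J-1$. One SV gives the rate $\log n/(\sqrt n\log\log n)$, and two give $(\log\log n/n)^{1/2}$. Three are necessary and sufficient for the rate $n^{-1/2}$.

## 4 Implementation and Asymptotic Properties

We now drop knowledge of the control population. Split the sample in half and take $k=k(\gamma)$. On the first half, obtain estimates $\hat\mu$, $\hat M_0,\dots,\hat M_{2k}$ and $\hat\rho$.

Form $\hat{\mathbf d}$ and $\hat{\mathbf G}$ from the estimated moments. Raise every eigenvalue of $\hat{\mathbf G}$ below $\zeta_k=\exp(-k\sqrt{\log k})$ to that level, and put
$$\hat\delta(x)=\mathbf v\{\hat\mu(x)\}^{\rm T}\hat{\mathbf G}(u)^{-1}\hat{\mathbf d}(u).$$
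With sums over the second half, define
$$S_i=\{T_i-(1-T_i)\hat\rho(Y_i,U_i)\}\{Y_i-\hat\delta(X_i)\},$$
$$\hat\Delta=\frac{\sum S_i}{\sum T_i},\qquad \widehat{\rm se}=\frac{\{\sum(S_i-T_i\hat\Delta)^2\}^{1/2}}{\sum T_i}.\tag{4.1}$$
The nuisance errors that matter are
$$e_{1n}=\|\hat\mu-\mu\|+\max_{j\le2k}\|\hat M_j-M_j\|,\qquad e_{2n}=\|E_0(\hat\rho-\rho\mid X)\|.$$

**Assumption 4.** We have $|\hat\mu|\le1/c$, $|\hat\rho|\le1/c$ and $|\hat M_j|\le c^{-j}$. For some fixed $\epsilon>0$,
$$e_{1n}(e_{2n}+n^{-1/2})\le n^{-1/2-\epsilon}$$
with probability tending to one, uniformly over $\mathcal Q$.

The error $e_{2n}$ measures how well $\hat\rho$ reproduces the observable odds $w/(1-w)$. It can be small even when $\hat\rho$ is far from $\rho$.

**Theorem 3.** *Let $\gamma>1/2$, and let Assumption 4 hold on $\mathcal Q\subset\mathcal P$. Uniformly over $\mathcal Q$,*
$$(\hat\Delta-\Delta)/\widehat{\rm se}\xrightarrow{d}N(0,1),\qquad \mathrm{pr}\big\{\widehat{\rm se}\le C\sqrt{I_{k(\gamma)}/n}\big\}\to1.$$

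The same degree $k$ works for every edge exponent, so the user need not know whether the Fisher information is finite.

Assumption 4 can be met in a fully nonparametric class. Let $X\in[0,1]^d$ and fix $\beta>d/2$. Let $\mathcal H$ consist of the laws in $\mathcal P$ for which the following functions have Hölder norm of order $\beta$ at most $1/c$:

- $\mu$ and $\log s$;
- the log density of $X$ among controls;
- $u\mapsto\rho(y,u)$, for each $y$.

No regularity of $\rho$ in $y$ is imposed. Let $\mathcal H_a$ be the subset with edge exponent $a$. We take $c$ small enough, given $\beta$ and $d$, for these classes to contain the explicit laws used in Appendices F and H.

**Theorem 4.** *For every $\gamma>0$, there are nuisance estimators satisfying Assumption 4 on $\mathcal H$. For each integer $0\le a<\dim Z$,*
$$R_n(\mathcal H_a)\asymp r_n(a),$$
*and (4.1) with $\gamma>1/2$ attains this rate without knowledge of $a$.*

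Thus estimating the control population costs nothing in rate.

## 5 The Role of the Outcome Model

### 5.1 A Characterization of the Exponential Family

Finite Fisher information is a condition on the distribution of the SV. One may ask for which outcome laws it guarantees root-$n$ estimation. The answer singles out (2.1).

In this subsection there is no $U$, and Assumptions 2 and 3 are not imposed. Let $Z$ take values in an open interval $\mathcal Z$. Let the control density $f(y\mid z)$ be positive and twice continuously differentiable on $[-1,1]\times\mathcal Z$. Write $K\xi(y)=\int f(y\mid z)\xi(z)\,dz$.

**Theorem 5.** *Suppose that $K$ is injective on compactly supported functions in $L^2(\mathcal Z)$. The following are equivalent.*

*(a) For every density $g$ with compact support in $\mathcal Z$ and finite Fisher information, $R_n\{\mathcal N(P)\}=O(n^{-1/2})$ when $P$ has control law $g(z)f(y\mid z)$.*

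*(b) $f(y\mid z)=s(y)b(z)e^{\mu(z)y}$, with $\mu'$ nowhere zero.*

The injectivity hypothesis is a completeness condition with the roles of $Y$ and $Z$ exchanged.

### 5.2 Other Sufficient Statistics

Ghosh et al. allow the sufficient statistic to be a one-to-one transformation $\tau$ of the outcome. For a known scalar $\tau$, rename the transformed outcome $Y$ and put $\phi=\tau^{-1}$. The model becomes (2.1), and the ATT on the original scale becomes
$$\Delta_\phi=E\{\phi(Y_1)-\phi(Y_0)\mid T=1\}.$$
Define $R_n^\phi$ as $R_n$ with this target. Recall that the order of an entire function $\phi$ is
$$\limsup_{r\to\infty}\frac{\log\log\max_{|v|\le r}|\phi(v)|}{\log r}.$$

**Theorem 6.** *Fix a bounded measurable $\phi$ on $[-1,1]$ that is not almost everywhere constant. Let $\kappa$ be the order of the entire function equal to $\phi$ almost everywhere, with $\kappa=\infty$ if there is none. Then*
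$$\sup\{\alpha\ge0:R_n^\phi(\mathcal H)=O(n^{-\alpha})\}=\frac1{2\max(1,\kappa)}.$$

**Example 2.** Let the original outcome lie in a compact subinterval of $(1,\infty)$. If $\tau$ is the logarithm, the square root or the cube root, the rate is $n^{-1/2+o(1)}$. If $\tau=\sqrt{\log}$, the exponent is $1/4$. A Box–Cox transformation permits a polynomial rate only when its power is one of $0,1,1/2,1/3,\dots$. Taking $\phi$ to be an indicator shows that the counterfactual distribution function has no polynomial rate.

**Remark 2.** The mechanism $\pi$ has no polynomial rate over $\mathcal H$ either (Appendix H). The fast rate belongs to the ATT and, by Theorem 6, depends on the scale on which (2.1) holds. Our results concern bounded outcomes and a scalar natural parameter. We have not optimized constants or studied finite-sample performance, and the $o(1)$ terms in the exponents vanish slowly.

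# Appendix

## A Proof of Theorem 1

Put $L_0(m,u)=\int se^{my}dy$ and $L_1(m,u)=\int\rho se^{my}dy$. Both are positive and analytic in $m$. At $m=\mu(x)$ we have $b=1/L_0$. By (2.3), $w/(1-w)=L_1/L_0$, and the density of $Y_0$ given $X=x$ and $T=1$ is $\rho se^{my}/L_1$. Hence
$$E(Y_0\mid x,T=t)=\partial_m\log L_t\{\mu(x),u\},\qquad t=0,1.$$

Taking $\Lambda=\log(L_1/L_0)$ gives the formula for $\Delta$. Two analytic functions that agree $F_u$-almost surely agree on a set of positive Lebesgue measure, by Assumption 3. They therefore agree everywhere.

Finally, $\partial_z\,\mathrm{logit}\,w=\partial_m\Lambda\cdot\partial_z\mu$ and $\partial_zE_0(Y\mid x)=\mathrm{var}(Y\mid x,T=0)\,\partial_z\mu$. Dividing gives (2.4). ∎

## B Proof of Lemma 1

We prove a version that also serves Theorem 6. For a polynomial $q(y)=\sum_{j\le k}q_jy^j$, put $|q|_*=\max_jj!|q_j|$ and
$$\mathbf d^q_i(u)=\int q(\partial_m)m^i\,d\nu_u=\sum_{j\le i}j!\,q_j\binom ijM_{i-j}(u).\tag{B.1}$$
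Let $\delta_k^q=\mathbf v^{\rm T}\mathbf G^{-1}\mathbf d^q$. Then $\int\delta_k^q\xi\,d\nu_u=\int q(\partial_m)\xi\,d\nu_u$ whenever $\deg\xi\le k$. The choice $q(y)=y$ gives $\delta_k$.

**Lemma A1.** *The eigenvalues of $\mathbf G(u)$ are at least $C^{-k}$. So are those of the moment matrix of Lebesgue measure on $[-1,1]$. Moreover,*
$$|\delta_k^q(X)|\le C^k|q|_*,\qquad |E_0\{\delta_k^q(X)\mid Y,U\}-q(Y)|\le C^k|q|_*/k!.$$

*Proof.* Let $J=[-1/c,1/c]$, and let $\xi$ have degree at most $k$ and a coefficient vector of unit length. Remez's inequality (Borwein and Erdélyi, 1995, Section 5.1) gives
$$\sup_J|\xi|\le(4|J|/|B|)^k\sup_B|\xi|$$
for every $B\subset J$ of positive measure. Expansion in Legendre polynomials shows that the coefficient vector has length at most $C^k\sup_{[-1,1]}|\xi|$.

It follows that, for $C_1$ large enough, the set $\{m\in J:|\xi(m)|\le C_1^{-k}\}$ has Lebesgue measure at most $c$. Its complement has $\nu_u$-measure at least $1/C$, by Assumption 3. Its complement in $[-1,1]$ has length at least $2-c$. This proves both eigenvalue bounds. The bound on $\delta_k^q$ follows from (B.1).

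Now write $e^{my}=\xi_y(m)+R_y(m)$, where $\xi_y$ is the Taylor polynomial of degree $k$ in $m$. For $m\in J$, $|y|\le1$ and $j\le k$,
$$|\partial_m^jR_y(m)|\le \frac{C^k}{(k-j)!}\le\frac{(2C)^kj!}{k!}.$$
Since $q(\partial_m)e^{my}=q(y)e^{my}$, the terms in $\xi_y$ cancel in
$$\int\{\delta_k^q-q(y)\}e^{my}\,d\nu_u=\int\delta_k^qR_y\,d\nu_u-\int q(\partial_m)R_y\,d\nu_u.$$
The right side is at most $C^k|q|_*/k!$ in absolute value. The denominator in (3.1) is at least $e^{-1/c}$, which gives the last claim. ∎

Lemma 1 follows. For the lower bound on $I_k(u)$, take $\xi(m)=m$ in (3.2).

## C Proof of Theorem 3

Define $\hat\delta^q$ as $\hat\delta$, using (B.1) with estimated moments. For a fixed bounded $\phi$, put
$$\psi=\{T-(1-T)\hat\rho(Y,U)\}\{\phi(Y)-\hat\delta^q(X)\}-T\Delta_\phi.$$
Expectations in this section are conditional on the first half of the sample.

**Lemma A2.** *Let $k=k(\gamma)$ for any fixed $\gamma>0$, and let the estimates obey the deterministic bounds in Assumption 4. Uniformly over $\mathcal P$,*
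$$|\hat\delta^q|\le n^{o(1)}|q|_*,\qquad\|\hat\delta^q-\delta_k^q\|\le n^{o(1)}|q|_*e_{1n},$$
$$|E\psi|\le C\|\phi(Y)-q(Y)\|+n^{o(1)}|q|_*(n^{-\gamma}+e_{1n}e_{2n}).$$

*Proof.* Raising the eigenvalues is the Frobenius projection onto the convex set of symmetric matrices with all eigenvalues at least $\zeta_k$. By Lemma A1, this set contains $\mathbf G(u)$ for large $k$. The projection therefore does not increase the error of $\hat{\mathbf G}$.

Using $\hat{\mathbf G}^{-1}-\mathbf G^{-1}=\hat{\mathbf G}^{-1}(\mathbf G-\hat{\mathbf G})\mathbf G^{-1}$, we obtain $|\hat\delta^q|\le C^k\zeta_k^{-1}|q|_*$ and
$$|\hat\delta^q-\delta_k^q|\le C^k\zeta_k^{-1}|q|_*\Big(|\hat\mu-\mu|+\sum_{j\le2k}|\hat M_j-M_j|\Big).$$
Since $C^k\zeta_k^{-1}=n^{o(1)}$, the first two claims follow.

By (2.3), $E\psi=(1-p)E_0[(\rho-\hat\rho)\{\phi(Y)-\hat\delta^q(X)\}]$. The last expectation equals
$$E_0\big[(\rho-\hat\rho)\{\phi(Y)-E_0(\delta_k^q\mid Y,U)\}\big]+E_0\big[E_0(\rho-\hat\rho\mid X)(\delta_k^q-\hat\delta^q)\big].$$
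Apply Lemma A1 to the first term and the Cauchy–Schwarz inequality to the second. ∎

*Proof of Theorem 3.* Take $\phi(y)=q(y)=y$ and work on the event in Assumption 4. There $e_{1n}\le n^{-\epsilon}$. Lemma A2 gives
$$|\psi|\le n^{o(1)},\qquad E\psi=o(n^{-1/2}),\qquad\|\hat\delta-\delta_k\|=o(1).$$
The law of $X$ has a bounded density with respect to its law among controls. Hence $E\psi^2\le C(1+\|\delta_k\|^2)\le CI_k$. Also $\mathrm{var}(\psi)\ge E\{T\,\mathrm{var}(Y\mid X,T)\}\ge c^2$.

Let $N$ be the size of the second half. By the Berry–Esseen theorem, $\sum\psi_i/\{N\,\mathrm{var}(\psi)\}^{1/2}$ converges to $N(0,1)$. By Chebyshev's inequality,
$$N^{-1}\sum\psi_i^2=\mathrm{var}(\psi)+o_p(1),\qquad N^{-1}\sum T_i=p+o_p(1).$$
Thus $\hat\Delta-\Delta=\sum\psi_i/\sum T_i=O_p(n^{-1/2+o(1)})$. Since $|S_i-T_i\hat\Delta-\psi_i|\le|\hat\Delta-\Delta|$, we also have
$$N^{-1}\sum(S_i-T_i\hat\Delta)^2=\mathrm{var}(\psi)+o_p(1).$$
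All these bounds are uniform over $\mathcal Q$, and both conclusions follow. ∎

## D Proof of Theorem 2

Given $P$ and a function $h(y,u)$, let $P^h$ have the same control law as $P$ and assignment odds $\rho+h$. That is, the law of $(Y_0,X)$ is proportional to the control law on $\{T=0\}$, and to $\rho+h$ times the control law on $\{T=1\}$, with one common normalizing constant. The law of $Y_1$ given $X$ and $T=1$ is unchanged. Put $\bar h(X)=E_0(h\mid X)$.

**Lemma A3.** *Let $P,P^h\in\mathcal Q$ satisfy Assumption 1. There is a constant $C_0$, depending only on $c$ and $\sup|\phi|$, such that $\|\bar h\|\le(C_0\sqrt n)^{-1}$ implies*
$$|E_0\{h\,\phi(Y)\}|\le C_0\{R_n^\phi(\mathcal Q)+n^{-1/2}\}.$$

*Proof.* The observed-data likelihood ratio of $P^h$ to $P$ is
$$\Big\{1+\frac{T\bar h(X)}{E_0(\rho\mid X)}\Big\}\frac{1+E_0\rho}{1+E_0\rho+E_0\bar h}.$$
The Hellinger distance is therefore at most $C\|\bar h\|$. For $C_0$ large, the laws of the $n$-samples are at total variation distance below $1/2$. Hence $|\Delta_\phi(P^h)-\Delta_\phi(P)|\le2R_n^\phi(\mathcal Q)$.

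Put $m_1(X)=E\{\phi(Y)\mid X,T=1\}$. By (2.3), $\Delta_\phi(P)=E_0[\rho\{m_1-\phi(Y)\}]/E_0\rho$. Consequently
$$\Delta_\phi(P^h)-\Delta_\phi(P)=\frac{E_0[\bar h\{m_1-\Delta_\phi(P)\}]-E_0\{h\,\phi(Y)\}}{E_0(\rho+h)}.$$
The first term in the numerator is $O(\|\bar h\|)$, and the denominator lies between $c$ and $1/c$. ∎

*Upper bound.* Apply Theorem 3 on $\mathcal N(P)$ with $\hat\mu=\mu$, $\hat M_j=M_j$ and $\hat\rho=0$. Then $e_{1n}=0$.

*Lower bound.* First multiply the conditional law of $Y_1$ among the treated by $1+\varepsilon\{y-E(Y\mid x,T=1)\}$, where $\varepsilon$ is a small multiple of $n^{-1/2}$. This moves the observed law by $O(\varepsilon)$ in Hellinger distance and moves $\Delta$ by at least $2c\varepsilon$. The new law is in $\mathcal N(P)$ for large $n$. Therefore
$$R_n\{\mathcal N(P)\}\ge n^{-1/2}/C.\tag{D.1}$$

Next let $k=k(\gamma_-)$ and write $\delta_k(m,u)=\sum_{j\le k}a_j(u)m^j$. By Lemma A1, $|a_j|\le C^k$. Let $Q(\cdot,u)$ be the polynomial of degree at most $2k$ with
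$$\int_{-1}^1Q(y,u)y^j\,dy=\begin{cases}j!\,a_j(u),&j\le k,\\0,&k<j\le2k.\end{cases}$$
The eigenvalue bound for Lebesgue measure gives $|Q|\le C^kk!$ on $[-1,1]$. Expanding the exponential, for $|m|\le 1/c$,
$$\int Q(y,u)e^{my}\,dy=\delta_k(m,u)+R(m,u),\qquad|R|+|\partial_mR|\le\frac{C^kk!}{(2k)!}\to0.$$

Take $h=\varepsilon Q/s$, where now $\varepsilon=c_1(nI_k)^{-1/2}$. Then $\sup|h|\le n^{\gamma_--1/2+o(1)}\to0$, so $P^h\in\mathcal N(P)$ for large $n$. By (2.1),
$$\bar h=\varepsilon b\,(\delta_k+R),\qquad E_0(hY\mid X)=\varepsilon b\,(\partial_m\delta_k+\partial_mR),$$
evaluated at $m=\mu(X)$. The definition of $\nu_u$, (3.2) and $I_k\ge c^2$ now give
$$\|\bar h\|\le C\varepsilon\sqrt{I_k}=Cc_1/\sqrt n,\qquad E_0(hY)\ge\varepsilon I_k/C.$$
For $c_1$ small, Lemma A3 and (D.1) yield $\sqrt{I_k/n}\le CR_n\{\mathcal N(P)\}$.

*The remaining claims.* The rate $n^{-1/2+o(1)}$ follows from $c^2\le I_k\le C^k$.

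Huber (1981, Section 4.4) proves that $\mathcal I(F)$ is the supremum of $(\int\xi'dF)^2/\int\xi^2dF$ over compactly supported $C^1$ functions with $\int\xi^2dF>0$. Polynomials are dense in $C^1$ of a compact interval, so $I_k(u)$ increases to $\mathcal I(\nu_u)$. By monotone convergence, $I_k$ increases to $E_0\{\mathcal I(\nu_U)\}$. The bounds on $d\nu_u/dF_u$ in Section 3.1 give $1+\mathcal I(\nu_u)\asymp1+\mathcal I(F_u)$. This proves the root-$n$ criterion. ∎

## E Proof of Proposition 1

Rescale $[m_-,m_+]$ to $[-1,1]$, which changes $I_k(u)$ by a bounded factor. Then $d\nu_u=\chi\,dW$, where $W$ is the probability measure proportional to $(1-m^2)^a$. The function $\chi$ lies between $1/C$ and $C$ and has Lipschitz constant at most $C$.

We first compute the quantity (3.2) for $W$, denoted $I_k^W$. Let $\Gamma_j$ be the Gegenbauer polynomials with parameter $\lambda=a+1/2$. They are orthogonal under $W$ and satisfy (Szegő, 1975, Section 4.7)
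$$\Gamma_1=2\lambda m,\qquad(\Gamma_{j+1}-\Gamma_{j-1})'=2(j+\lambda)\Gamma_j,\qquad\int\Gamma_j^2\,dW=\frac{\lambda\,(2\lambda)_j}{(j+\lambda)\,j!},$$
where $(\cdot)_j$ is the rising factorial. Thus $\int\Gamma_j'\,dW$ is $2\lambda$ for odd $j$ and zero for even $j$. It follows that
$$I_k^W=\sum_{j\le k,\ j\text{ odd}}\frac{4\lambda(j+\lambda)\,j!}{(2\lambda)_j}\asymp\sum_{j=1}^kj^{1-2a},$$
and that an odd polynomial attains the supremum.

Now write $\chi=\chi_0+\chi_1m+\chi_2(m)$ with $\chi_2(\pm1)=0$. Then $\chi_0\ge1/C$ and $|\chi_2|\le C(1-m^2)$. The function $\chi_2(1-m^2)^a$ vanishes at $\pm1$ and has derivative $O\{(1-m^2)^a\}$. Integration by parts gives
$$\int\xi'\,d\nu_u=\int\{(\chi_0+\chi_1m)\xi\}'\,dW+O(\|\xi\|_{L^2(W)}).$$
Hence $\sqrt{I_k(u)}\le C\sqrt{I_{k+1}^W}+C$. For odd $\xi$ the term in $\chi_1$ vanishes by symmetry, so $\sqrt{I_k(u)}\ge\sqrt{I_k^W}/C-C$. Together with $I_k(u)\ge c^2$, these bounds prove the proposition. ∎

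## F Proof of Theorem 4

Consider the densities of $\{T,X,(1-T)Y\}$ under $\mathcal H$, with respect to $dy\,dx$ on $\{T=0\}$ and $dx$ on $\{T=1\}$. They lie between $1/C$ and $C$. In supremum norm, they are Lipschitz functions of $\mu$, $s$, the control density of $X$, and
$$r(x)=E_0(\rho\mid x)=b(x)\sum_{j\ge0}\frac{\mu(x)^j}{j!}\rho_j(u),\qquad\rho_j(u)=\int y^j\rho(y,u)s(y,u)\,dy.$$

All the $\rho_j$ lie in one Hölder ball, although $\rho$ has no regularity in $y$. Only $O\{\log(1/\varepsilon)\}$ terms are needed for accuracy $\varepsilon$. A Hölder ball in at most $d$ variables has metric entropy $O(\varepsilon^{-d/\beta})$ in supremum norm (van der Vaart and Wellner, 1996, Theorem 2.7.1). Our densities therefore have Hellinger entropy $O\{\varepsilon^{-d/\beta}\log(1/\varepsilon)\}$.

We use the following result of Birgé (1983). Suppose a family is covered by at most $\exp(n\varepsilon_n^2)$ Hellinger balls of radius $\varepsilon_n$ centered in the family, and $n\varepsilon_n^2\to\infty$. Then some estimator with values among the centers has Hellinger error at most $C\varepsilon_n$, with probability tending to one uniformly. Here we may take $\varepsilon_n=n^{-\beta/(2\beta+d)}\log n$.

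Attach a member of $\mathcal H$ to each center, and take $\hat\mu$, $\hat M_j$ and $\hat\rho$ from the selected member. These obey the deterministic bounds in Assumption 4.

Because the densities are bounded above and below, Hellinger distance is equivalent to $L^2$ distance. The functions $f_0$ and $r$, and the control density of $Z$ given $U$, are ratios of integrals of the joint density. Their $L^2$ errors are thus $O(\varepsilon_n)$. By (2.2), so are those of $\mu$ and $b$. This gives $e_{1n}\le C^k\varepsilon_n$. Also
$$E_0(\hat\rho-\rho\mid x)=\int\hat\rho\,(f_0-\hat f_0)\,dy+\hat r(x)-r(x),$$
so $e_{2n}\le C\varepsilon_n$. Since $\beta>d/2$ implies $2\beta/(2\beta+d)>1/2$, Assumption 4 holds.

The upper bound on $R_n(\mathcal H_a)$ follows from Theorem 3 and Proposition 1. For the lower bound, use Example 1 with $J=a+1$, $s=1$, $\pi=1/2$, and $Y_1$ independent and uniform on $[-1,1]$. The function $h$ of Appendix D does not depend on $u$ for this law. Both perturbations used there therefore remain in $\mathcal H_a$, and the same proof applies. ∎

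## G Proof of Theorem 5

Suppose (b) holds. The function $\delta=-(bg/\mu')'/(bg)$ belongs to $L^2(g)$, and integration by parts shows that it is a representer. This gives (a).

Now suppose (a) holds. We show that the map from designs to representers is local, and hence differential, an idea that goes back to Peetre (1960).

*Step 1: representers exist.* Fix $g$ as in (a), and take $\pi=1/2$ and $Y_1$ independent and uniform. For bounded $h$ with $\bar h\ne0$, apply Lemma A3 to $h/(C_0\sqrt n\|\bar h\|)$ and let $n\to\infty$. This gives
$$|E_0(hY)|\le C_g\|\bar h\|,$$
with $C_g$ independent of $h$. If $\bar h=0$, apply the lemma to a small fixed multiple of $h$ to get $E_0(hY)=0$.

By the Riesz representation theorem, there is $\delta\in L^2(g)$ with $E_0(hY)=E_0(h\delta)$ for all bounded $h$. Equivalently, $K(\delta g)=yKg$. Since $g$ is bounded, $\delta g\in L^2(\mathcal Z)$, and its support lies in that of $g$.

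*Step 2: a local operator.* Let $\xi$ be Lipschitz with compact support in $\mathcal Z$. Let $\chi$ be a smooth cutoff equal to one on that support. Then
$$\xi=\{(\xi+\chi)^2-(\xi-\chi)^2\}/4.$$
Each square is zero or a multiple of a density with finite Fisher information. By Step 1, there is $D\xi\in L^2$, supported in the support of $\chi$, with
$$K(D\xi)=yK\xi.\tag{G.1}$$
Injectivity of $K$ makes $D\xi$ unique, so $D$ is linear and does not depend on $\chi$. Shrinking $\chi$ shows that $D\xi$ vanishes almost everywhere outside the support of $\xi$.

*Step 3: the operator has first order.* Fix an open interval $J$ with compact closure in $\mathcal Z$, and a cutoff $\chi$ equal to one on $J$. Put $A=D\chi$ and $B=D(z\chi)-zA$.

If $\xi=c_0+c_1z$ on an open subinterval of $J$, then $\xi-(c_0+c_1z)\chi$ vanishes there. By Step 2, $D\xi=A\xi+B\xi'$ almost everywhere on that subinterval. This identity therefore holds almost everywhere for every continuous piecewise linear $\xi$ with compact support in $J$. For such $\xi$, (G.1) reads
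$$\int f(y\mid z)(A\xi+B\xi')\,dz=y\int f(y\mid z)\,\xi\,dz.$$
As $A,B\in L^2$, the equality extends to smooth $\xi$ by piecewise linear interpolation. Hence, for every $y$, we have $\partial_z(Bf)=(A-y)f$ on $J$ in the sense of distributions.

*Step 4: solving the equation.* Taking $y=0$ shows that $B$ has an absolutely continuous version. Thus $B\,\partial_z\log f=A-B'-y$ almost everywhere. Subtract the equation at $y=0$ to obtain
$$B(z)\,\partial_z\log\frac{f(y\mid z)}{f(0\mid z)}=-y.$$
By continuity, this holds for all $y$ and all $z\in J$. The logarithmic derivative is therefore a nonzero multiple of $y$ at each $z$. Since $J$ was arbitrary, integrating in $z$ gives (b). ∎

## H Proof of Theorem 6

*Upper bound.* Let $\kappa<\infty$ and fix $\kappa'>\max(1,\kappa)$. By the formula for the order in terms of Taylor coefficients (Levin, 1964, Chapter I), the coefficients of $\phi$ satisfy $|\phi_j|\le C(j!)^{-1/\kappa'}$.

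Take $k=k(1/2)$, and let $q$ be the Taylor polynomial of degree $k$. Then
$$\|\phi(Y)-q(Y)\|\le n^{-1/(2\kappa')+o(1)},\qquad|q|_*\le n^{1/2-1/(2\kappa')+o(1)}.$$
Use (4.1) with $\phi(Y_i)-\hat\delta^q(X_i)$ in place of $Y_i-\hat\delta(X_i)$, and with the nuisance estimators of Theorem 4. By Lemma A2, both $|E\psi|$ and $\sup|\psi|/\sqrt n$ are at most $n^{-1/(2\kappa')+o(1)}$, with probability tending to one. Chebyshev's inequality gives $R_n^\phi(\mathcal H)\le n^{-1/(2\kappa')+o(1)}$. Now let $\kappa'$ decrease to $\max(1,\kappa)$.

*Lower bound.* Suppose $R_n^\phi(\mathcal H)=O(n^{-\alpha})$ with $\alpha>0$. For $\theta\in\{1,\sqrt2\}$, take $s=1$, $\mu(x)=\theta z_1$, $\pi=1/2$, and $Y_1$ independent and uniform. Let the control density of $X$ be proportional to $1/b(x)$. The control density of $Y$ is then proportional to
$$g_\theta(y)=\frac{e^{\theta y}-1}{\theta y}.$$
Tilting the law of $Y_1$ by $\phi$, as in (D.1), shows that $\alpha\le1/2$.

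Let $\mathsf P_j$ be the Legendre polynomial with $\mathsf P_j(1)=1$, and take $h=\mathsf P_j/2$. Then $P^h\in\mathcal H$. Since $\mathsf P_j$ is orthogonal to polynomials of lower degree,
$$|\bar h(x)|=\frac{b(x)}2\Big|\int\mathsf P_j(y)e^{\mu(x)y}\,dy\Big|\le\frac{C_2^j}{j!}.\tag{H.1}$$
For large $j$, apply Lemma A3 with $n=\lfloor\{j!/(C_0C_2^j)\}^2\rfloor$. This gives
$$\Big|\int\mathsf P_j\,\phi\,g_\theta\,dy\Big|\le C^j(j!)^{-2\alpha}.$$

For complex $v$, Laplace's integral formula gives $|\mathsf P_j(v)|\le(1+2|v|)^j$. On $|v|\le r$ with $r\ge1$, the Legendre series of $\phi g_\theta$ is therefore dominated by
$$C\sum_j(Cr)^j(j!)^{-2\alpha}\le2C\exp\{2\alpha(2Cr)^{1/(2\alpha)}\},$$
where we used $x^j/j!\le e^x$. Thus $\phi g_\theta$ agrees almost everywhere with an entire function $\Phi_\theta$ of order at most $1/(2\alpha)$.

The meromorphic functions $\Phi_1/g_1$ and $\Phi_{\sqrt2}/g_{\sqrt2}$ agree almost everywhere on $[-1,1]$, and hence identically. The zeros of $g_\theta$ are $2\pi\mathrm il/\theta$ for nonzero integers $l$, so the two denominators have no common zero. The quotient is therefore entire, and it equals $\phi$ almost everywhere.

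An entire quotient of two entire functions has order at most the larger of their orders (Levin, 1964, Chapter I). Since $g_1$ has order $1\le1/(2\alpha)$, we conclude that $\max(1,\kappa)\le1/(2\alpha)$. ∎

The same perturbation proves the claim about $\pi$ in Remark 2. With $j=k(1)$, (H.1) gives $\|\bar h\|\le n^{-1+o(1)}$, so $P$ and $P^h$ cannot be distinguished consistently. Their mechanisms are at $L^2$ distance of order $j^{-1/2}\asymp(\log\log n/\log n)^{1/2}$.
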